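# From One Site to a Full Sweep: Gibbs Correctors with Polylogarithmically Many Score Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** One evaluation of a concrete score reveals all $d$ single-site conditionals of a distribution on $[S]^d$. The Gibbs corrector of Liang, Shroff and Liang uses only one of them, and using many at once changes the stationary law. We ask how many Gibbs updates one evaluation is worth. For Markov random fields of fixed order and bounded width, the answer is $d$, up to polylogarithmic factors. If the Gibbs sampler contracts at rate $\Omega(1/d)$, then $\mathrm{polylog}(d/\varepsilon)$ evaluations of a uniformly accurate score suffice to sample within total variation $\varepsilon$. This counts all evaluations, not parallel rounds. The interactions are unknown, their degrees may be unbounded, and the bound does not depend on $S$. The proof cancels the correlations caused by shared evaluations with a hierarchy of independent corrections.

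## 1 Introduction

The cost of a discrete diffusion sampler [1, 2] is usually measured by its number of score evaluations. Liang, Shroff and Liang [3] observed that the concrete score determines the conditionals needed for Gibbs sampling. Their sampler, GADD, uses $\widetilde{\mathcal O}(1/\rho_*)$ evaluations, where $\rho_*$ is the worst contraction rate of the Gibbs sampler along the noising path. This is polylogarithmic in $1/\varepsilon$. However, $\rho_*\le 1/d$, so the bound is never below $d$.

Each evaluation contains $d$ conditionals, and the guarantee in [3] uses one. The experiments there reuse an evaluation for many updates, and a variant of the algorithm updates all sites at once. Such reuse is biased. For example, two coupled spins with no external field become independent at stationarity if they are updated simultaneously. Graph coloring removes the bias when the interaction graph is known and sparse, but a score network supplies no graph, and the graph may be dense. This leads to the following question.

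*Question: How many Gibbs updates is one score evaluation worth, if the joint law of all $d$ coordinates must be accurate?*

For Markov random fields of any fixed order, we show that it is worth a full sweep, up to polylogarithmic factors.

### 1.1 Our Contributions

**A Polylogarithmic Corrector:** Under the contraction condition of [3], we sample from any order-$k$ field of width $\beta$ with $\beta^2(d\rho)^{-2}\,\mathrm{polylog}$ evaluations (Theorem 1). The budget is deterministic, and only one noise level is used.

**A Sampler for Weak Interactions:** The main ingredient samples an unknown, weakly interacting model on $n$ bits to error $\varepsilon$ from $\mathrm{polylog}(n/\varepsilon)$ discrete gradients (Theorem 2).

**All Temperatures:** Without any mixing assumption, polylogarithmically many evaluations implement a corrector that has the spectral gap of $\Omega(d)$ Gibbs updates, provided the scores are bounded (Theorem 3).

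We count score evaluations only and treat other computation as free. The exponent of the logarithm depends on $k$ and is large, so we make no practical claim. We also require uniform score accuracy, which is stronger than the averaged accuracy in [3].

| Sampler | Score evaluations | Reference |
|---|---|---|
| Uniformization | $\widetilde{\mathcal O}(d)$, in expectation | [4] |
| $\tau$-leaping | $\widetilde{\mathcal O}(d/\varepsilon^2)$ | [5] |
| Adaptive product updates | $\widetilde{\mathcal O}(\mathrm{DTC}/\varepsilon^2)$ | [6, 7, 8] |
| GADD | $\widetilde{\mathcal O}(1/\rho_*)$, where $1/\rho_*\ge d$ | [3] |
| **Algorithm 1** | $\mathrm{polylog}(d/\varepsilon)$ | Theorem 1 |

*Table 1: Bounds for TV error $\varepsilon$, with $k$, $\beta$ and $d\rho$ constant. The earlier bounds cover more targets under weaker score assumptions. The dual total correlation (DTC) is already $\Theta(d)$ for $d/2$ independent coupled pairs.*

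### 1.2 Related Works

**Score Complexity.** Besides the bounds in Table 1, Chen and Wang [7] obtain $\widetilde\Theta(\sqrt d)$ evaluations for random empirical measures. Gourevitch et al. [9] also derive Gibbs correctors from a denoiser, and describe the parallel version as a heuristic. In continuous space, $d^{o(1)}$ gradient queries suffice for well-conditioned log-concave targets [10]. We know of no earlier polylogarithmic bound for the class studied here.

**Parallel Gibbs Sampling.** Chromatic samplers [11] need the graph. Analyses of stale updates [12, 13] control marginals and low-degree statistics. The closest work is that of Lee [14], who resamples random blocks and obtains parallel time $\widetilde{\mathcal O}(\sqrt d)$ for Ising and $p$-spin models. Anari, Das and Haqi [15] enlarge these blocks. Liu and Yin [16] simulate single-site dynamics in polylogarithmic depth, but each update reads its own configuration. These algorithms are given the model and bound parallel time. We bound the total number of configurations at which an unknown model is queried.

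**Techniques.** Positive representations of complex weights come from the literature on the sign problem [17, 18]. Lemma 4 is a finite-difference form of the Baur–Strassen theorem [19], whose compatibility with multilinearity is due to [20]. The contraction argument in Theorem 3 adapts Lee's [14].

## 2 Preliminaries

### 2.1 Concrete Scores

Let $\pi$ be a positive distribution on $[S]^d$. One *evaluation* at $x$ returns estimates $s(y,x)$ of $\pi(y)/\pi(x)$ for all $y$ at Hamming distance one from $x$. Set $s(x,x)=1$. Normalizing over the letters at site $i$ gives an estimate of $\pi_i(\cdot\mid x)$, the conditional law of site $i$ given the other sites.

The uniform-rate forward process refreshes each site at rate one with a uniform letter. Its law at time $t$ is $q_t$.

### 2.2 Random-Scan Gibbs Samplers

The kernel $\mathsf P$ resamples a uniformly chosen site from its conditional. The hypothesis in [3] is $\mathrm W_1(\nu\mathsf P,\nu'\mathsf P)\le(1-\rho)\mathrm W_1(\nu,\nu')$ for the Hamming metric.

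Let $x,x'$ differ only at $j$. The distance $\mathrm W_1$ is at least the sum of the TV distances between one-site marginals. For $\mathsf P(x,\cdot)$ and $\mathsf P(x',\cdot)$, this sum is $1-\frac1d+\frac1d\sum_{i\ne j}\mathrm{TV}(\pi_i(\cdot\mid x),\pi_i(\cdot\mid x'))$. Hence the hypothesis implies, with $\gamma=d\rho\in(0,1]$,

$$\sum_{i\ne j}\mathrm{TV}\big(\pi_i(\cdot\mid x),\pi_i(\cdot\mid x')\big)\le 1-\gamma\quad\text{whenever }x,x'\text{ differ only at }j.\tag{1}$$

We use only (1).

### 2.3 List of Notations

Constants $C$, and those hidden in $\lesssim$, depend only on $k$. A *coin* is a $\pm1$-valued random variable. For $G(z)=\sum_J\widehat G(J)\prod_{i\in J}z_i$ on $\{\pm1\}^n$, let $\partial_iG$ be the partial derivative of this polynomial, and put $\|G\|_*=\max_i\sum_{J\ni i}|\widehat G(J)|$.

## 3 Sampling with Sweep Correctors

### 3.1 The Algorithm

**Algorithm 1 (Sweep corrector).** The inputs are any $x\in[S]^d$ and parameters $r,h,\tau,L$. Repeat the following $L$ times and return $x$.

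1. *Block.* Put each site in $U$ independently with probability $h$. Let $o$ equal $x$ outside $U$ and the letter $1$ on $U$. Obtain $\nu_i=\pi_i(\cdot\mid o)$ for $i\in U$.
2. *Candidates.* For each $i\in U$, draw $\xi_i\sim\nu_i$ and a uniform sign $z^0_i$. For $z\in\{\pm1\}^U$, let $X(z)$ be $x$ with $x_i$ replaced by $\xi_i$ wherever $z_i\neq z_i^0$. Define
$$\Phi(z)=\log\pi(X(z))-\sum_{i\in U}\log\nu_i(X_i(z)).$$
3. *Screening.* Evaluate $\nabla\Phi$ at $9^kr$ independent uniform points. Draw independent thresholds $\tau_i$, uniform on $[0,\tau]$. Let $W$ contain the sites $i\in U$ with $|\partial_i\Phi|\le\tau_i$ at all these points.
4. *Update.* Using Theorem 2, sample $z$ from the law proportional to $e^\Phi$, conditioned on $z=z^0$ outside $W$. Set $x=X(z)$.

### 3.2 Constructing Gradients from the Score

Step 1 takes one evaluation. The quantity $\partial_i\Phi(z)$ involves only $\nu_i$ and the ratio of $\pi$ at $X(z)$ and at a configuration that differs from it at most at site $i$. Thus one evaluation at $X(z)$ gives all of $\nabla\Phi(z)$.

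### 3.3 Convergence Analysis

**Assumption 1.** For some $k\ge2$ and $\beta\ge1$, we have $\log\pi(x)=\sum_{|B|\le k}H_B(x_B)$, with $\sum_{B\ni i,\,|B|\ge2}\|H_B\|_\infty\le\beta$ for every $i$.

The algorithm knows $k$, $\beta$ and $\gamma$, but none of the $H_B$. The single-site terms are unrestricted.

**Assumption 2.** For all neighbors $x,y$, we have $|\log s(y,x)-\log(\pi(y)/\pi(x))|\le\varepsilon_{\rm est}$.

**Theorem 1 (Convergence of the sweep corrector).** *There is $C=C(k)$ with the following property. Suppose Assumptions 1 and 2 and condition (1) hold. Let $\varepsilon\in(0,1)$ and $\ell=\log(3d\beta/(\gamma\varepsilon))$, and suppose $\varepsilon_{\rm est}\le\varepsilon\gamma^2/(Cd\beta^2\ell^C)$. With suitable parameters, Algorithm 1 returns a sample within TV distance $\varepsilon$ of $\pi$, and its number of evaluations always satisfies*

$$N_{\rm total}\le C\,\frac{\beta^2}{\gamma^2}\,\ell^{C}.$$

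The theorem applies to a diffusion model with data law $q_0=\pi$ through its score at an early stopping time $\delta$. If all neighbor ratios of $\pi$ are at most $M$, then $e^{-d\delta}\le q_\delta/q_0\le(1+M\delta)^d$. The log-scores of $q_\delta$ and $q_0$ therefore differ by at most $2dM\delta$. It suffices to take $\delta\le\varepsilon_{\rm est}/(4dM)$ and to estimate the log-score of $q_\delta$ within $\varepsilon_{\rm est}/2$.

Step 4 relies on the following result.

**Theorem 2 (Weak interactions).** *There is $C=C(k)$ such that the following holds for every integer $r\ge2$, with $\Lambda=r^C$. Let $G$ be an unknown polynomial on $\{\pm1\}^n$ of degree at most $k$, with $\|G\|_*\le1/\Lambda$. Suppose a query at $z\in\{\pm1\}^n$ returns $\nabla G(z)$ with $\ell_1$ error at most $\varepsilon'$. Then $\Lambda$ queries suffice to sample from $\mu\propto e^G$ within TV distance $\Lambda^2(ne^{-r}+\varepsilon')$.*

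Such a law can still be far from every product law, since its total interaction can be of order $n/\Lambda$.

### 3.4 Proof Sketch of Theorems 1 and 2

**Step 1: Reducing to Weak Interactions (Lemmas 1 and 2).** Subsampling and screening leave a weak model on $W$. Resampling it preserves $\pi$ and contracts at rate $\gamma h/4$. We can take $h$ to be inverse polylogarithmic.

**Step 2: Prescribing Cumulants (Lemmas 3–6).** The law of $n$ coins is determined by its joint cumulants at distinct sites, and cumulants add over independent sums. We describe cumulants by small message-passing circuits. Running a circuit at amplitude $a$ produces the prescribed cumulants at order $a$, along with errors at orders $a^m$ for $m\ge2$. The key fact is that the order-$m$ error is described by another circuit, which is only $\mathrm{poly}(m)$ times larger.

**Step 3: Cancelling the Errors (Lemma 7).** We cancel each error by an independent run of its circuit, and repeat. A correction of order $m_1\cdots m_l$ costs $\mathrm{poly}(m_1\cdots m_l)$. There are fewer than $3r^2$ corrections of order at most $r$, so the total cost is $\mathrm{poly}(r)$.

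**Step 4: Separating Degrees (Lemma 8).** The circuits need access to each homogeneous part of $G$. The top part is accessible by inclusion–exclusion. The lower parts are reached one at a time, by using Step 3 to subtract the higher ones.

## 4 Analysis of the Denoising Corrector

Condition (1) is a high-temperature condition. To go beyond it, let $\mathsf D$ be the kernel that runs the forward process for time $\kappa$ and then draws from the posterior of the starting point under the prior $\pi$. This kernel is reversible for $\pi$. Let $\mathcal H(f)$ denote either $\mathrm{Var}_\pi f$ or $\mathrm{Ent}_\pi f$.

**Theorem 3.** *Suppose Assumption 1 holds and all neighbor ratios of $\pi$ are at most $M$. Set $\kappa=1/(8\cdot4^kM\beta)$.*

*(a) From any state, a step of $\mathsf D$ can be simulated within TV distance $\varepsilon$, with the cost and score accuracy of Theorem 1 for $\gamma=1/2$.*

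*(b) If $\lambda\mathcal H(f)\le\sum_i\big(\mathcal H(f)-\mathcal H(\mathbb E_\pi[f\mid x_{-i}])\big)$ for all $f$, then $\mathcal H(\mathsf Df)\le e^{-\kappa\lambda}\mathcal H(f)$ for all $f$.*

For variance, the hypothesis in (b) always holds with $\lambda=d\cdot\mathrm{gap}(\mathsf P)$. Thus $\mathsf D$ has at least the spectral gap of a $\mathrm{Poisson}(\kappa d)$ number of Gibbs updates. For entropy, the hypothesis is approximate tensorization. Since $\log(1/\min\pi)\le d\log(MS)$, it yields a sampler with $\widetilde{\mathcal O}(M\beta^3/\lambda)$ evaluations.

## 5 Conclusion

For fields of fixed order and bounded width, a Gibbs corrector can be polylogarithmic in the dimension as well as in the accuracy. We do not know whether (1) alone suffices, whether averaged score accuracy suffices, or what the best power of the logarithm is.

# Appendix

## A Proof of Theorem 1

Take $\Lambda$ from Theorem 2, enlarged so that $\Lambda\ge2k$. Set

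$$\bar\beta=4^k\beta,\qquad \tau=\frac1{9(2kr)^k\Lambda},\qquad h=\frac{\gamma\tau}{200k\bar\beta^2},\qquad L=\Big\lceil\frac{4\log(2d/\varepsilon)}{\gamma h}\Big\rceil,$$

where $r=\lceil C\ell\rceil$ for a large constant $C$. Let $\mathsf K$ be one iteration of Algorithm 1 with exact scores and exact sampling in Step 4.

### A.1 Step 1: Screening Strong Interactions

Call an iteration *good* if $\sum_{J\ni l,\ J\cap W\ne\emptyset}|\widehat\Phi(J)|\le1/\Lambda$ for every $l\in U$. In a good iteration, the polynomial sampled in Step 4 satisfies the hypothesis of Theorem 2.

**Lemma 1.** *The kernel $\mathsf K$ preserves $\pi$. From any state, an iteration is good with probability at least $1-2de^{-r}$.*

### A.2 Step 2: Contraction

**Lemma 2.** *For neighbors $x,x'$, we have $\mathrm W_1(\mathsf K(x,\cdot),\mathsf K(x',\cdot))\le1-\frac38\gamma h+2d^2e^{-r}$.*

Both lemmas are proved in Appendix D.

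### A.3 Step 3: Combining the Bounds

Our choice of $r$ gives $2d^2e^{-r}\le\gamma h/8$. By the triangle inequality along Hamming paths [21], $\mathsf K$ contracts $\mathrm W_1$ by $1-\gamma h/4$. Hence $\mathrm{TV}(\mathsf K^L(x,\cdot),\pi)\le de^{-L\gamma h/4}\le\varepsilon/2$.

With estimated scores, each $\nu_i$ has TV error at most $2\varepsilon_{\rm est}$, and each $\partial_i\Phi$ has error at most $2\varepsilon_{\rm est}$. The candidates and the set $W$ can therefore be coupled to the exact ones, except with probability $2d\varepsilon_{\rm est}(1+1/\tau)$. By Lemma 1 and Theorem 2, one iteration differs from $\mathsf K$ in TV by at most

$$2d\varepsilon_{\rm est}(1+1/\tau)+2de^{-r}+\Lambda^2(de^{-r}+2d\varepsilon_{\rm est}).$$

Both $\Lambda$ and $1/\tau$ are polynomial in $r$, so this is at most $\varepsilon/(2L)$ under the stated conditions. We cap Step 4 at $\Lambda$ queries in every iteration. The total number of evaluations is at most $L(1+9^kr+\Lambda)\lesssim\beta^2\gamma^{-2}\ell^C$. ∎

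## B Proof of Theorem 2

The lemmas in this section are proved in Appendix D.

### B.1 Step 1: Circuits and Their Cumulants

**Tensors.** A *tensor of order $j$*, for $2\le j\le k$, is a real symmetric array $T$ on $[n]^j$ that vanishes when two indices coincide. We require $\sum_{i_1,\dots,i_{j-1}}|T(i,i_1,\dots,i_{j-1})|\le1$ for all $i$, and write

$$T(v^1,\dots,v^{j-1})_i=\sum_{i_1,\dots,i_{j-1}}T(i,i_1,\dots,i_{j-1})\,v^1_{i_1}\cdots v^{j-1}_{i_{j-1}}.$$

A *coin oracle* for $T$ takes vectors $v^s\in\{0,\pm1\}^n$ with disjoint supports. It returns $n$ independent coins with means $\frac12T(v^1,\dots,v^{j-1})_i$.

**Circuits.** A *circuit* consists of a sequence of *gates* $A^c=T^c(P^{c,1},P^{c,2},\dots)$ and an output $Y=P^{\rm out}$. Each $P$ is a *site polynomial* in earlier gates:

$$P_i=\sum_{f}\phi_{i,f}\prod_{c\in f}A^c_i .$$

Here $f$ runs over a finite list of ordered monomials, which is the same at all sites. Empty and repeated monomials are allowed, and each occurrence has its own complex coefficient. We put $V(\phi)=\sum_iY_i$.

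Expanding the output gives a sum of *terms*. A term is an ordered rooted tree whose nodes are monomials. A node has one child for each argument of each gate in it. The value of a term is a sum over assignments of sites to its nodes, with one coefficient per node and one tensor entry per gate. Gates that occur in no term are deleted. The circuit is *read-once* if no term contains a gate twice.

**Random coefficients and mass.** The coefficient vectors $\phi_1,\dots,\phi_n$ are independent and have known laws. The entries of $\phi_i$ may be polynomials in an indeterminate $\theta_i$. We are given positive bounds $|\phi_{i,f}|\le b_f$, valid for $|\theta_i|\le2$. The *mass* of the circuit is

$$\mathfrak m(R)=\sum_{\text{terms}}\ \prod_{\text{nodes }f}R\,b_f .$$

A *$(Q,R)$-circuit* is such a read-once circuit with at most $Q$ gates and $\mathfrak m(R)\le1$.

**Generating functions.** Let $\mathcal A=\mathbb C[\theta]/(\theta_1^2,\dots,\theta_n^2)$, normed by the sum of the moduli of the coefficients. This norm is submultiplicative. In $\mathcal A$ we have $e^{\theta\cdot Z}=\prod_i(1+\theta_iZ_i)$.

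A circuit *represents* the element $F=\mathbb EV$ of $\mathcal A$. By Cauchy's estimate, each $\phi_{i,f}$ has norm at most $2b_f$. Summing the tensor entries from the leaves upward shows that

$$\|F\|\le n\quad\text{for every }(Q,R)\text{-circuit with }R\ge2.\tag{2}$$

**Lemma 3 (Weights).** *There are complex random variables $(\alpha_0,\alpha_1,\zeta)$, each of modulus $8$, with the following property. Take an independent copy at each site, and put $\chi_i(y)=\alpha_{0,i}+\alpha_{1,i}y$. For all $J\subseteq[n]$, integers $p_i\ge1$, and polynomials $y_i$ in $\zeta=(\zeta_1,\dots,\zeta_n)$,*

$$\mathbb E\prod_{i\in J}\chi_i(y_i(\zeta))^{p_i}=\prod_{i\in J}y_i(\mathbf 1_J).$$

In particular, suppose the pairs $(\phi_i,w_i)$ are independent and $\mathbb Ew_i=1$. Checking monomials gives, for every polynomial $\Psi$,

$$\mathbb E\Big[\Psi(\phi)\prod_iw_i\Big]=\mathbb E\,\Psi\big((\chi_i(w_i)\phi_i)_i\big).\tag{3}$$

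**Lemma 4 (Differences).** *For a read-once circuit with $Q$ gates, there is a read-once circuit $D(\phi^0,\phi^1;\psi)$ with at most $(k+1)Q$ gates such that*

$$V(\phi^1)-V(\phi^0)=\sum_iD_i(\phi^0,\phi^1;\phi^1-\phi^0).$$

*As a function of $\psi$, $D_i$ is a linear form in $\psi_i$. The terms of $D$ are the original terms, re-rooted at each of their nodes. The new root carries $\psi$, and each other node carries $\phi^0$ or $\phi^1$.*

A term with $p$ nodes has $p\le2^p$ re-rootings. So if all three inputs obey the bounds $Kb_f$, the mass of $D$ at $R$ is at most $\mathfrak m(2KR)$.

**Lemma 5 (Cumulants).** *For a $(Q,R)$-circuit with $R\ge600$, write $\log\mathbb Ee^{aV}=\sum_{m\ge1}a^mF_m$ as a formal series. Each $F_m$ is represented by a $((k+2)m^{k+2}Q,\ R/600)$-circuit over the same tensors.*

### B.2 Step 2: Cancelling the Errors

**Lemma 6 (Realization).** *There is $C_1=C_1(k)$ such that the following holds. Suppose a $(Q,R)$-circuit with $R\ge C_1$ represents an $F$ with real coefficients. For any $a\in[0,1]$, at most $C_1Q$ coin-oracle calls produce a vector $Z\in[-2,2]^n$ with*

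$$\mathbb Ee^{\theta\cdot Z}=\mathbb Ee^{aV'}\quad\text{in }\mathcal A.$$

*Here $V'$ comes from a $(C_1Q,R/C_1)$-circuit over the same tensors, which does not depend on $a$ and represents $F-F(0)$.*

From now on, fix $a_0=e^{-4}$, $\sigma=1/(6r^2)$ and $R_*=2(600C_1)^{1+\log_2r}$. Note that $R_*\le r^C$.

**Lemma 7 (Synthesis).** *Suppose a $(Q,R_*)$-circuit represents a real $F$. Let $\mu$ be a law on $\{\pm1\}^n$ with*

$$\big\|\log\mathbb E_\mu e^{\theta\cdot z/\sigma}-F+F(0)\big\|\le ne^{-r}.$$

*Then $r^CQ$ calls to the coin oracles of its tensors produce a sample within TV distance $2ne^{-r}$ of $\mu$.*

### B.3 Step 3: Separating Degrees

Substitute $z=2x-\mathbf 1$ with $x\in\{0,1\}^n$. Then

$$G=\text{const}+\frac{3^k}{\Lambda}\,g(x),\qquad g(x)=\sum_{1\le|B|\le k}g_B\prod_{i\in B}x_i,\qquad\sum_{B\ni i}|g_B|\le1 .$$

A query gives $\nabla g(x)$ with $\ell_1$ error at most $\Lambda\varepsilon'$. Define $T_j(i_1,\dots,i_j)=g_{\{i_1,\dots,i_j\}}/(j-1)!$ on distinct indices. Then $T_j(x,\dots,x)$ is the gradient of the degree-$j$ part of $g$.

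**Lemma 8 (Coin oracles).** *For $2\le j\le k$, a call to the coin oracle of $T_j$ can be simulated with $r^C$ queries, within TV distance $r^C(ne^{-r}+\Lambda\varepsilon')$. The constant $C$ does not depend on $\Lambda$.*

### B.4 Step 4: Assembling the Sampler

A query at $x=0$ gives the linear coefficients $g_{\{i\}}$. We use the returned values, clipped to $[-1,1]$. This changes $\mu$ by $\mathcal O(\varepsilon')$ in TV.

For uniform $x$, consider the read-once circuit

$$Y_i=\frac{3^k}{a_0\Lambda}\,x_i\Big(g_{\{i\}}+\sum_{j=2}^k\frac1jT_j(x,\dots,x)_i\Big).$$

By Euler's identity, $a_0\sum_iY_i$ equals $G$ up to a constant. Multiply all coefficients at site $i$ by $\chi_i(1+\theta_iz_i/\sigma)$. By (3), the new circuit satisfies

$$\mathbb Ee^{a_0V}=\text{const}\cdot\mathbb E_\mu e^{\theta\cdot z/\sigma}.$$

Its mass at $600R_*$ is at most $C(R_*/\sigma)^k/\Lambda$. This is at most one when $\Lambda$ is a large enough power of $r$.

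By Lemma 5 and (2), $\|F_m\|\le n$ for every $m$. The series therefore converges at $a_0$, and

$$\log\mathbb E_\mu e^{\theta\cdot z/\sigma}=\sum_{m\ge1}a_0^m\,(F_m-F_m(0)).$$

The terms with $m>r$ have total norm at most $ne^{-r}$. Adding the outputs of $r$ separate circuits represents $F=\sum_{m\le r}a_0^mF_m$ by an $(r^C,R_*)$-circuit.

Apply Lemma 7, and simulate each oracle call by Lemma 8. This uses $r^{C'}$ queries and has error at most $r^{C'}(ne^{-r}+\Lambda\varepsilon')$, where $C'$ does not depend on $\Lambda$. Taking $\Lambda\ge r^{C'}$ completes the proof. ∎

## C Proof of Theorem 3

(a) The posterior given $y$ is

$$\pi^y(x)\propto\pi(x)\prod_i\Big(e^{-\kappa}\mathbf 1\{x_i=y_i\}+\frac{1-e^{-\kappa}}S\Big).$$

It satisfies Assumption 1 with the same $k$ and $\beta$. Its score is that of $\pi$ times a known factor. Each conditional $\pi^y_i$ puts mass at most $M(e^\kappa-1)\le2M\kappa$ on letters other than $y_i$.

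Changing site $j$ changes each conditional log-probability at site $i$ by at most $\omega_{\{i,j\}}$, defined in Appendix D.1. Sum the inequality $|p-p'|\le(p+p')|\log(p/p')|$ over the letters other than $y_i$. This bounds the TV distance between the two conditionals by $4M\kappa\omega_{\{i,j\}}$. By (4), the sum over $i$ is at most $1/2$. Theorem 1 applies with $\gamma=1/2$.

(b) Put $f_A=\mathbb E_\pi[f\mid x_A]$, and apply the hypothesis to $f_A$. Sites outside $A$ contribute zero. For $i\in A$, Jensen's inequality gives $\mathcal H(\mathbb E_\pi[f_A\mid x_{-i}])\ge\mathcal H(f_{A\setminus i})$. Hence

$$\lambda\mathcal H(f_A)\le\sum_{i\in A}\big(\mathcal H(f_A)-\mathcal H(f_{A\setminus i})\big).$$

Let $A_t$ be the set of sites not yet refreshed at time $t$, and put $v(t)=\mathbb E\mathcal H(f_{A_t})$. The last display gives $v'\le-\lambda v$. The noised state is a randomized function of $(A_\kappa,x_{A_\kappa})$. Two more applications of Jensen's inequality give $\mathcal H(\mathsf Df)\le v(\kappa)\le e^{-\kappa\lambda}\mathcal H(f)$. ∎

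## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Throughout D.1 and D.2, sets $B$ have size at least two. Define

$$\Delta_B(x;o)=\sum_{J\subseteq B}(-1)^{|B\setminus J|}\log\pi(x_J,o_{-J}),\qquad\omega_B=\max_{x,o}|\Delta_B(x;o)|.$$

Then $\omega_B\le2^k\sum_{B'\supseteq B}\|H_{B'}\|_\infty$. Thus $\omega_B=0$ for $|B|>k$, and

$$\sum_{B\ni i}\omega_B\le\bar\beta.\tag{4}$$

Expand $\log\pi$ around $o$ by Möbius inversion. The single-site terms cancel against $\log\nu_i$, so

$$\Phi(z)=\text{const}+\sum_{B\subseteq U}\Delta_B(X(z);o).\tag{5}$$

The summand indexed by $B$ depends only on $z_B$.

*Invariance.* Let $x\sim\pi$, and condition on $U$ and the map $X(\cdot)$. The probability that $z^0=z$ is proportional to $\pi(X(z))\prod_i\nu_i(X_i(-z))$, and hence to $e^{\Phi(z)}$. The set $W$ depends only on the conditioned data and fresh randomness. So Step 4 preserves this conditional law.

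*The good event.* A polynomial $f$ of degree at most $k-1$ on the uniform cube satisfies $\mathbb Ef^4\le9^{k-1}(\mathbb Ef^2)^2$ [22, §9.1]. By the Paley–Zygmund inequality, $|f|\ge\frac12\|f\|_2$ with probability at least $9^{-k}$. So if $|\widehat\Phi(J)|>2\tau$ for some $J\ni i$, site $i$ passes the screening with probability at most $e^{-r}$.

Suppose no such site passes. Then (5) gives

$$\sum_{J\ni l,\ J\cap W\ne\emptyset}|\widehat\Phi(J)|\le2^k\Sigma_l,\qquad\Sigma_l=\sum_{B:\ l\in B\subseteq U}\min\{2\tau,\omega_B\}.$$

Condition on $l\in U$, and expand $\mathbb E\Sigma_l^r$ over sequences $B_1,\dots,B_r$. At each position, at most $(kr)^k$ choices lie within the union of the earlier sets. Every other choice contains a new site and gains a factor of at most $h$. Therefore

$$\mathbb E\Sigma_l^r\le\big(2\tau(kr)^k+\bar\beta h\big)^r\le\big(3\tau(kr)^k\big)^r.$$

By Markov's inequality, $2^k\Sigma_l>1/\Lambda$ with probability at most $3^{-r}$. A union bound over sites finishes the proof. ∎

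### D.2 Proof of Lemma 2

Let $x,x'$ differ at $j$. Use the same $U$, $z^0$, test points and thresholds in both runs. Couple the candidates optimally, and put $\mathcal D=\{i\in U:\xi_i\ne\xi_i'\}$.

If $j\in U$, then $o=o'$ and $\mathcal D$ is empty. In general, $\Pr(i\in\mathcal D\mid U)\le\omega_{\{i,j\}}$ for $i\ne j$. The event $i\in U$ is independent of $(o_{-i},o'_{-i})$, so (1) gives

$$\mathbb E|\mathcal D|=h\,\mathbb E\sum_{i\ne j}\mathrm{TV}\big(\pi_i(\cdot\mid o),\pi_i(\cdot\mid o')\big)\le h(1-\gamma).$$

Put $\Gamma=\sum_i\|\partial_i\Phi-\partial_i\Phi'\|_\infty$. By (5),

$$\Gamma\le k\sum_{B\subseteq U}\Big(\mathbf 1\{j\notin U\}\,\omega_{B\cup\{j\}}+2\omega_B\mathbf 1\{B\cap(\mathcal D\cup\{j\})\ne\emptyset\}\Big).$$

Each $B$ lies in $U$ with probability at most $h^2$. By (4), $\mathbb E\Gamma\le5k\bar\beta^2h^2$. The random thresholds give $\mathbb E|W\triangle W'|\le\mathbb E\Gamma/\tau$.

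We couple the final signs $z,z'$ by Dobrushin's comparison argument. The law of $z$ is the unique stationary law of the following chain. Choose $i\in U$ uniformly. If $i\in W$, replace $z_i$ by a coin with mean $\tanh\partial_i\Phi(z)$, and otherwise set $z_i=z_i^0$.

Couple each update optimally with that of the primed chain, and take a stationary law of the pair. If the unprimed iteration is good, stationarity gives

$$\mathbb E\,\mathrm{Ham}(z,z')\le|W\triangle W'|+\Gamma+\frac k\Lambda\,\mathbb E\,\mathrm{Ham}(z,z').$$

Since $k/\Lambda\le1/2$, averaging and using Lemma 1 gives

$$\mathbb E\,\mathrm{Ham}(z,z')\le20k\bar\beta^2h^2/\tau+2d^2e^{-r}.$$

The Hamming distance between the two outputs is at most

$$\mathrm{Ham}(z,z')+1-\mathbf 1\{j\in U,\ z_j\ne z_j^0\}+\sum_{i\in\mathcal D}\mathbf 1\{z_i\ne z_i^0\}.$$

Let $w_i=\sum_{B:\,i\in B\subseteq U}\omega_B$, so that $|\partial_i\Phi|\le w_i$ and $\mathbb Ew_i\le\bar\beta h^2$. A site $i\in U$ fails the screening with conditional probability at most $w_i/\tau$. A site of $W$ has $z_i\ne z_i^0$ with conditional probability within $w_i/2$ of $1/2$.

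The indicator for $j$ therefore has mean at least $h/2-\bar\beta h^2/\tau$. The last sum has mean at most $h(1-\gamma)/2+\bar\beta^2h^2$. In total, the expected distance is at most

$$1-\frac{\gamma h}2+\frac{22k\bar\beta^2h^2}{\tau}+2d^2e^{-r}.$$

The choice of $h$ makes the third term at most $\gamma h/8$. ∎

### D.3 Proof of Lemma 3

For a nonzero multi-index $\nu\in\mathbb N^3$, set $c_\nu=1/p$ if $\nu=(p-1,1,p')$ with $p\ge1$ and $p'\ge0$. Set $c_\nu=0$ otherwise. On the unit torus in $\mathbb C^3$, the function

$$1+2\,\mathrm{Re}\sum_{\nu\ne0}c_\nu8^{-|\nu|}\bar w^\nu$$

is a probability density, because $2((8/7)^3-1)<1$. Under it, $(\alpha_0,\alpha_1,\zeta)=8w$ has moments $c_\nu$.

Expand the product in the lemma binomially. At a site of $J$, only terms linear in $\alpha_1$ survive, and $\mathbb E[p\,\alpha_0^{p-1}\alpha_1\zeta^{p'}]=1$ for every $p'$. At any other site, all positive powers of $\zeta$ have mean zero. ∎

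### D.4 Proof of Lemma 4

Order the nodes of each term in preorder, and change their coefficients from $\phi^0$ to $\phi^1$ one at a time. This writes $V(\phi^1)-V(\phi^0)$ as a sum over terms with one marked node. The mark carries $\phi^1-\phi^0$, earlier nodes carry $\phi^1$, and later nodes carry $\phi^0$. Let $D_i$ be the part in which the mark is at site $i$, with $\psi$ placed on the mark.

To compute $D$, first run the circuit at $\phi^0$ and at $\phi^1$, using $2Q$ gates. Then proceed backward from $(P^{\rm out})^*=1$. For a gate $A$, let $A^*$ be the site polynomial

$$A^*=\sum P^*\,\phi^1_f\prod_{l'<l}A^{c_{l'}}(\phi^1)\prod_{l'>l}A^{c_{l'}}(\phi^0).$$

The sum runs over the occurrences $A=A^{c_l}$ in monomials $f=(c_1,c_2,\dots)$ of polynomials $P$. For each argument $P^s$ of $A=T(P^1,P^2,\dots)$, add the gate

$$(P^s)^*=T\big(A^*,P^1(\phi^1),\dots,P^{s-1}(\phi^1),P^{s+1}(\phi^0),\dots\big).$$

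This adds at most $(k-1)Q$ gates.

By the symmetry of the tensors and backward induction, $P_i^*$ sums all ways to complete a subtree rooted in $P$ at site $i$ to a full term. Earlier nodes carry $\phi^1$ and later nodes carry $\phi^0$. Hence

$$D=\sum_P\sum_{f\text{ in }P}P^*\,\psi_f\prod_{c\in f}A^c(\phi^0).$$

A term of $D$ uses exactly one new gate for each gate of the original term. Different original gates give different new gates, so $D$ is read-once. ∎

### D.5 Proof of Lemma 5

Fix $\theta$. All constructions below are polynomial in it. Put $\langle\Psi\rangle=\mathbb E[\Psi e^{aV}]/\mathbb Ee^{aV}$, so that $mF_m$ is the coefficient of $a^{m-1}$ in $\langle V\rangle$.

*An iteration for $\langle\cdot\rangle$.* Given $\phi$, draw fresh coefficients $\phi'$ from the original law and fresh variables from Lemma 3. Define

$$N=D\big(\phi,\ \phi+\zeta(\phi'-\phi);\ \phi'-\phi\big),\qquad\phi_i^+=\chi_i(e^{aN_i})\,\phi_i',\tag{6}$$

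where $\zeta$ acts site by site. Let $\mathcal K\Psi(\phi)=\mathbb E\Psi(\phi^+)$, as a formal series in $a$. If $\Psi$ is a monomial involving exactly the sites in $J$, then Lemmas 3 and 4 give

$$\mathcal K\Psi(\phi)=\mathbb E_{\phi'}\Big[\Psi(\phi')\,e^{aV(\phi'_J,\phi_{-J})-aV(\phi)}\Big].$$

If $\phi$ has the original law, so does $(\phi'_J,\phi_{-J})$. Hence $\langle\mathcal K\Psi\rangle=\langle\Psi\rangle$.

Also, $\mathcal K$ fixes constants, and $\mathcal K\Psi$ is constant modulo $a$. Thus $\mathcal K^m\Psi$ is constant modulo $a^m$, and this constant must be $\langle\Psi\rangle$. Start from a draw $\phi^{(0)}$ of the original law and iterate (6) $m$ times. Then $\mathbb EV(\phi^{(m)})=\langle V\rangle$ modulo $a^m$.

*A read-once circuit.* Store each series modulo $a^m$ as an upper-triangular matrix, whose $(s,t)$ entry is the coefficient of $a^{t-s}$, for $0\le s\le t<m$. Products of series become matrix products. A gate with matrix arguments expands into at most $m^k$ scalar gates.

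In each iteration, compute a separate copy $N^{[t]}$ of the matrix $N$ for each $t$. The copies have the same inputs and values, but their own gates. For $s<t$, read the $(s,t)$ entry of $aN$ from the $(s,t-1)$ entry of $N^{[t]}$. Finally, use a new copy of the original circuit to compute $Y(\phi^{(m)})$, and output $1/m$ times its $(0,m-1)$ entry. This represents $F_m$ with at most $(k+2)m^{k+2}Q$ gates.

A matrix product splits the interval $(s,t]$ into disjoint consecutive pieces. By induction, each term of the $(s,t)$ entry of $\phi^{(l)}$ contains exactly one term of $D$ with each copy index in $(s,t]$, and no others. Each of these is read-once, and different copy indices use different gates. So the whole circuit is read-once.

*Its mass.* Let $R'=R/600\ge1$. Set $a=1$, replace each coefficient by its bound, and charge $R'$ to every node of every constituent term. This overestimates the mass, since substitution only merges nodes.

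We claim that the resulting bound on $\phi^{(l)}_f$ is at most $30b_f$. This holds for $l=0$. If it holds for $l$, the three inputs of $D$ in (6) have bounds at most $(30+8\cdot31)b_f=278b_f$. So the bound on $N$ is at most $\mathfrak m(556R')\le1$. The bound on $\phi^{(l+1)}_f$ is then at most $(8+8e)b_f<30b_f$, which proves the claim. The output has mass at most $\mathfrak m(30R')\le1$. ∎

### D.6 Proof of Lemma 6

*A real circuit.* Put $\psi_i=(\phi_i(\theta_i)-\phi_i(0))/\theta_i$. By the maximum principle, it obeys the bounds $b_f$. Lemma 4 gives

$$F-F(0)=\sum_i\theta_i\,\mathbb ED_i(\phi(0),\phi(\theta);\psi),$$

and this circuit $D$ has mass at most one at $R/2$.

Draw independent uniform points $u_i$ on the unit circle, and put $w_i=1+\theta_i\,\mathrm{Re}\,u_i$. Checking monomials shows that $\mathbb E[p(2\bar u)\prod_iw_i]=p(\theta)$ in $\mathcal A$ for every polynomial $p$. Substitute $2\bar u$ for $\theta$ in $D$, and let $Y$ be the real part of the result. Since $F$ is real,

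$$\mathbb E\Big[(\theta\cdot Y)\prod_iw_i\Big]=F-F(0).\tag{7}$$

Split each coefficient into real and imaginary parts, and each gate into at most $2^{k-1}$ real gates. This makes $Y$ a real read-once circuit. The splitting costs a factor of two per node, so its mass is at most one at $\bar R=R/4$.

*Running it with coins.* Let $\mathfrak m_P$ be the mass of the terms rooted in a site polynomial $P$. For a gate $A=T(P^1,\dots,P^{j-1})$, let $\mathfrak m_A=\prod_s\mathfrak m_{P^s}$. Define

$$\lambda_P=\frac{\mathfrak m_P(2k)}{2k},\qquad\lambda_A=2\prod_s\big((j-1)\lambda_{P^s}\big)\le\mathfrak m_A(2k).$$

To run this gate, each site $i$ draws a uniform color in $[j-1]$, and a coin with mean $P^s_i/\lambda_{P^s}$ for each $s$. Let $v_i^s$ be that coin if the color is $s$, and zero otherwise. Call the coin oracle on $(v^s)_s$ and multiply its answer by $\lambda_A$.

By induction, $|P_i|\le\lambda_P$ throughout the run. So all coins are valid, and the output $\widehat Y$ lies in $[-1,1]^n$.

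Because $T$ vanishes on repeated indices, each gate is conditionally unbiased. Replace the gates by their exact versions, from last to first. At each replacement, the output is an affine function of that gate, since the circuit is read-once. Hence $\widehat Y$ has conditional mean $Y$ given $u$ and the coefficients, and (7) holds for $\widehat Y$.

We output $Z=\mathrm{Re}\,u+a\widehat Y$. In $\mathcal A$,

$$\mathbb Ee^{\theta\cdot Z}=\mathbb E\Big[e^{a\theta\cdot\widehat Y}\prod_iw_i\Big].\tag{8}$$

*Describing the run by a circuit.* Let $\varsigma$ be a uniform sign. By Lemma 3, the variable $\varsigma\,\chi(1+\varsigma y)$ has even moments $1$ and odd moments $y$, as does a coin with mean $y$. It has the form $c_0+c_1y$, with $|c_0|\le16$ and $|c_1|\le8$.

Replace every coin in the run by an independent substitute of this form. Integrating from the last coin to the first shows that all joint moments of the output, given $u$, are unchanged. The arguments and answer of a gate become

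$$\widetilde P^s=(j-1)\mathbf 1\{\text{color}=s\}\,(c_0\lambda_{P^s}+c_1P^s),\qquad\widetilde A=c_0'\lambda_A+c_1'\,T(\widetilde P^1,\dots,\widetilde P^{j-1}),$$

where $P^s$ is evaluated at the earlier answers $\widetilde A$. This is a circuit whose terms are pruned terms of $Y$, so it is read-once.

Let $R'=\bar R/(224k)$, which is at least one if $C_1$ is large. We show by induction that $\widetilde A$ contributes at most $\mathfrak m_A(\bar R)$ to the mass at $R'$.

Assuming this for earlier gates, $P^s$ has mass at most $\mathfrak m_{P^s}(\bar R)/(224k)$. The same bound holds for $R'\lambda_{P^s}$, because $\mathfrak m_P(t)/t$ is nondecreasing in $t$. So $\widetilde P^s$ has mass at most $\frac{24}{224}\mathfrak m_{P^s}(\bar R)$, and $\lambda_A\le\frac2{224}\mathfrak m_A(\bar R)$. The induction closes because $16\cdot2+8\cdot24=224$. Thus the new circuit has mass at most one at $R'$.

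Finally, multiply the output at site $i$ by $\theta_i$, and multiply all coefficients at site $i$ by a fresh $\chi_i(w_i)$. This costs a factor of at most $64$ per node. Let $V'$ be the sum of the outputs. By (3) and (8), $\mathbb Ee^{\theta\cdot Z}=\mathbb Ee^{aV'}$. By (7), $\mathbb EV'=F-F(0)$. ∎

### D.7 Proof of Lemma 7

Consider all sequences $v=(m_1,\dots,m_l)$ with $l\ge0$, entries at least two, and product $p(v)\le r$. Their length is at most $\log_2r$. Since $\sum_{m\ge2}m^{-2}<2/3$, their number is at most $r^2\sum_vp(v)^{-2}<3r^2$.

Assign $F^\emptyset=F$ to the empty sequence. Given $F^v$, apply Lemma 6 with amplitude $a_0^{p(v)}$ and fresh randomness. It gives a vector $Z^v$ with

$$\log\mathbb Ee^{\theta\cdot Z^v}=a_0^{p(v)}\big(F^v-F^v(0)\big)+\sum_{m\ge2}a_0^{m\,p(v)}F^v_m .$$

Each $F_m^v$ is real and has zero constant term, because the left side has these properties at every amplitude. Each is represented by a circuit, by Lemma 5. Whenever $m\,p(v)\le r$, assign $F^{(v,m)}=-F^v_m$.

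Passing from $v$ to $(v,m)$ multiplies the number of gates by at most $C_1(k+2)m^{k+2}\le m^C$. So every circuit has at most $r^CQ$ gates. The same passage divides $R$ by $600C_1$. By the choice of $R_*$, both lemmas apply throughout, and (2) gives $\|F_m^v\|\le n$ for all $v$ and $m$.

Let $Z=\sum_vZ^v$, so that $|\sigma Z_i|\le1$. The logarithms add, and all error terms of order at most $r$ cancel. Therefore

$$\big\|\log\mathbb Ee^{\theta\cdot Z}-F+F(0)\big\|\le3r^2n\sum_{p>r}a_0^p\le ne^{-r}.$$

Output conditionally independent coins with means $\sigma Z_i$, and call their law $\widehat\mu$. Substituting $\sigma\theta$ for $\theta$ does not increase norms, so

$$\mathbb E_{\widehat\mu}e^{\theta\cdot z}=e^{\mathcal E}\,\mathbb E_\mu e^{\theta\cdot z}\qquad\text{with }\|\mathcal E\|\le2ne^{-r}.$$

A signed measure on the cube is determined by its generating function in $\mathcal A$. The element $\big(\prod_{i\in J}\theta_i\big)\mathbb E_\mu e^{\theta\cdot z}$ corresponds to $2^{-|J|}\prod_{i\in J}z_i$ times the marginal of $\mu$ outside $J$. That signed measure has $\ell_1$ norm one. Expanding $e^{\mathcal E}-1$ in monomials gives $\|\widehat\mu-\mu\|_1\le e^{\|\mathcal E\|}-1$. Since TV is at most one, it follows that $\mathrm{TV}(\widehat\mu,\mu)\le\|\mathcal E\|$. ∎

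### D.8 Proof of Lemma 8

We use downward induction on $j$. Split $g=g_{\le j}+g_{>j}$ by degree. For disjoint sets $J_1,\dots,J_{j-1}$, polarization gives

$$(j-1)!\;T_j(\mathbf 1_{J_1},\dots,\mathbf 1_{J_{j-1}})=\sum_{I\subseteq[j-1]}(-1)^{j-1-|I|}\,\nabla g_{\le j}\Big(\sum_{s\in I}\mathbf 1_{J_s}\Big).$$

Split each oracle input into its positive and negative parts. The required vector $T_j(v^1,\dots,v^{j-1})\in[-1,1]^n$ is then a combination of at most $4^k$ vectors $\nabla g(x)-\nabla g_{>j}(x)$. Each $x$ is Boolean, and each coefficient has modulus at most one.

One query gives $\nabla g(x)$. If $j=k$, then $g_{>j}=0$, and we draw the coins directly.

For $j<k$, suppose first that the queries and the higher-order oracles are exact. Put $c=1/(2kR_*^k)$. Then

$$F=c\,\theta\cdot\nabla g_{>j}(x)=\sum_ic\,\theta_i\sum_{j'>j}T_{j'}(x,\dots,x)_i$$

is represented by a $(k,R_*)$-circuit that uses only tensors of order above $j$. Lemma 7 produces, up to TV error $2ne^{-r}$, *independent* coins with means $\sigma c\,\partial_ig_{>j}(x)$.

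Average $r^C$ such samples for each $x$, rescale, and form the combination. For exactly independent coins, this gives unbiased estimates of the entries of $T_j(v^1,\dots,v^{j-1})$. They are independent across sites and bounded by $2\cdot4^k/(\sigma c)$, which is polynomial in $r$. By Hoeffding's inequality, if $C$ is large, clipping an estimate to $[-2,2]$ changes its mean by at most $e^{-r}$. At each site, output a coin whose mean is half the clipped estimate.

Clipping is Lipschitz, so query errors add at most $4^k\Lambda\varepsilon'$ in TV. The simulation makes $r^C$ calls to higher-order oracles. Replacing these by their own simulations adds their costs and errors. There are fewer than $k$ levels, so the claimed bounds follow. ∎
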